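# A Short Convergence Proof for Riemannian Diffusion Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian diffusion adaptation alternates a local stochastic gradient step with a gradient step on a consensus penalty. Wang, Borsoi, Richard and Sayed bounded its optimality gap for geodesically convex risks by first proving network agreement. We obtain the bound directly, by adding four elementary inequalities and telescoping. The proof covers the whole range of step sizes and gives smaller constants. It needs no agreement estimate, Fréchet mean, burn-in period or Lipschitz gradient. The published statement requires a corrected transient term and symmetric weights, and we show by examples that both changes are necessary. We also give a separate short proof of the agreement theorem.

## 1. Introduction

Consider $K$ agents that cooperate over a graph to solve

$$\min_{w\in\mathcal M}\ \frac1K\sum_{k=1}^K J_k(w), \tag{1}$$

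where $\mathcal M$ is a Riemannian manifold and agent $k$ sees only stochastic gradients of its risk $J_k$. Wang et al. (2025a), cited below as WBRS, proposed Riemannian diffusion adaptation for this problem.

Their main result, Theorem 5.15, concerns an average $\boldsymbol w'_t$ of the $n=t-s_o$ iterates that follow a burn-in of length $s_o=O(\mu^{-1})$. In notation recalled below, for step sizes $\alpha\le h_{\max}^{-1}$ and $\mu\le L^{-1}$, it has the form

$$\mathbb E\{J(\boldsymbol w'_t)-J(\boldsymbol w^*)\}\le\frac{\zeta\Lambda D^2+n\,\frac{\zeta\alpha\mu}{\tau}\left(\frac{231}{2}G^2+63\sigma^2\right)}{2\zeta+n-1}. \tag{2}$$

The theorem is printed with $\Lambda=L$, the smoothness constant of the risks. Equations (83)–(84) of WBRS lead to $\Lambda=1/\mu$. Their equation (85) then replaces $1/\mu$ by $L$, which is justified only at $\mu=1/L$. With $\Lambda=L$ and $\tau>0$, the bound is false for small $\mu$ (Example 6.1). The statement to be proved is therefore (2) with $\Lambda=1/\mu$. This note contributes the following.

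1. **A short proof of the convergence theorem:** We prove (2) with $\Lambda=1/(K\mu)$ and with $\frac{11}2,\frac32$ in place of $\frac{231}2,63$, for all $\alpha\le h_{\max}^{-1}$, $\mu>0$ and $s_o\ge0$. The printed form follows when $\mu\ge1/(KL)$, and for every $\mu$ once $n$ is large. The entire argument is in Appendices A.1, A.2 and B.2.

2. **An independent proof of network agreement:** We recover Theorem 5.12 of WBRS without using convexity of the risks. The convergence proof does not depend on this result.

3. **Necessary corrections:** Two examples on the real line show that the transient term must be corrected and that left-stochastic weights do not suffice.

## 2. Related work

**Optimization on manifolds:** The distance inequality (8) below is standard (Bonnabel, 2013; Zhang & Sra, 2016). For gradient descent, Zhang & Sra (2016) cancel its curvature term by adding a multiple of the descent inequality. Kim & Yang (2022, Theorem 3) express this through a potential that combines function value and squared distance. WBRS use the same cancellation, and our Lyapunov function is such a potential for the consensus penalty. Iiduka & Sakai (2020) study the related scheme in which stochastic gradient steps alternate with a fixed-point map.

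**Decentralized optimization on manifolds:** Tron et al. (2012) analyze gradient descent on the consensus penalty. Chen & Sun (2024), Sahinoglu & Shahrampour (2025), Wang et al. (2025b) and Cai et al. (2026) control the network through contraction of the Fréchet variance. Hu et al. (2026) and Nguyen & Uribe (2027) treat algorithms that compute exact Fréchet means.

The closest argument, and the shortest we know for this algorithm, is the first part of the proof of Theorem 2 in Nguyen & Uribe (2026). It already telescopes the squared distance to the optimum without using agreement. It shows that the combination step does not increase this distance, using an upper cosine inequality at each node and a lower one on each edge.

That argument does not assume a convex penalty, but it does not cover the range of (2). It needs a diameter below $\pi/(2\sqrt{\kappa_{\max}})$ when the upper curvature bound $\kappa_{\max}$ is positive. It also needs $\alpha\le\zeta_2/\zeta$, where $\zeta_2\le1$ is a second comparison constant. Our proof uses only the upper comparison and allows the distance to increase. Our added observation is that the combination step leaves a surplus of penalty that pays for the next adaptation step.

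## 3. Background

We write $d$ for geodesic distance, $\exp$ for the exponential map, and $\nabla$, $\nabla^2$ for the Riemannian gradient and Hessian. We use three textbook facts.

*Taylor's inequality.* If $\nabla^2f\preceq bI$ along $r\mapsto\exp_x(rv)$, $0\le r\le1$, then

$$f(\exp_xv)\le f(x)+\langle\nabla f(x),v\rangle+\tfrac b2\|v\|^2. \tag{3}$$

*Convexity.* A differentiable geodesically convex function satisfies $\langle\nabla f(x),\exp_x^{-1}y\rangle\le f(y)-f(x)$.

*Hessian comparison* (Lee, 2018, Chapter 11). Let $r=d(x,z)$ be smaller than the injectivity radius. Suppose the sectional curvatures along the minimizing geodesic from $z$ to $x$ are at least $-a^2$. Then, at $x$, the function $\frac12d^2(\cdot,z)$ has gradient $-\exp_x^{-1}z$ and Hessian at most $ar\coth(ar)\,I$. The factor is $1$ when $ar=0$.

## 4. The algorithm

Given weights $C=[c_{\ell k}]$ and step sizes $\mu,\alpha>0$, each agent performs an adaptation step and then a combination step:

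$$\boldsymbol\phi_{k,t}=\exp_{\boldsymbol w_{k,t-1}}\!\big(-\mu\widehat{\nabla J}_k(\boldsymbol w_{k,t-1})\big),\qquad \boldsymbol w_{k,t}=\exp_{\boldsymbol\phi_{k,t}}\!\Big(\alpha\sum_\ell c_{\ell k}\exp^{-1}_{\boldsymbol\phi_{k,t}}\boldsymbol\phi_{\ell,t}\Big). \tag{4}$$

On $\mathcal M^K$ with the product metric, define

$$F(\boldsymbol x)=\sum_kJ_k(x_k),\qquad J=\frac FK,\qquad P(\boldsymbol x)=\frac14\sum_{k,\ell}c_{\ell k}\,d^2(x_k,x_\ell). \tag{5}$$

Let $\boldsymbol g_t$ be the stack of the vectors $\widehat{\nabla J}_k(\boldsymbol w_{k,t})$. For symmetric $C$, recursion (4) becomes

$$\boldsymbol w_t=\exp_{\boldsymbol\phi_t}\big(-\alpha\nabla P(\boldsymbol\phi_t)\big),\qquad\boldsymbol\phi_{t+1}=\exp_{\boldsymbol w_t}(-\mu\boldsymbol g_t). \tag{6}$$

This is the recursion that WBRS analyze. They print $\frac12$ in the definition of $P$, but $\frac14$ is the factor for which (4) and (6) agree.

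## 5. Theoretical analysis

### 5.1. Assumptions and auxiliary results

Let $\boldsymbol w^*=(w^*,\dots,w^*)$, where $w^*$ solves (1).

**Assumption 5.1 (Manifold).** The set $\mathcal B\subseteq\mathcal M^K$ is compact and geodesically convex, contains $\boldsymbol w^*$, and has diameter at most $D<\operatorname{inj}(\mathcal M)$. Sectional curvatures on $\mathcal B$ are at least $\kappa_{\min}$. The iterates stay continuously in $\mathcal B$, that is, the geodesic segments in (6) lie in $\mathcal B$.

**Assumption 5.2 (Graph).** The matrix $C$ is symmetric and nonnegative, and its columns sum to one. On $\mathcal B$, the penalty $P$ is smooth and $0\preceq\nabla^2P\preceq h_{\max}I$.

**Assumption 5.3 (Gradients and noise).** The risks are continuously differentiable. Conditionally on $\boldsymbol w_0,\dots,\boldsymbol w_t$, the noise $\boldsymbol g_t-\nabla F(\boldsymbol w_t)$ has mean zero and second moment at most $\sigma^2$.

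**Assumption 5.4 (Geodesic convexity).** Each $J_k$ is geodesically convex.

These are assumptions of WBRS, with symmetry made explicit. WBRS ask for an undirected graph with left-stochastic weights, but their passage from (4) to (6) requires symmetry. Their sequel (Wang et al., 2025b) assumes it, and Example 6.2 shows that it cannot simply be omitted.

By compactness, there is $G>0$ with $\|\nabla F(\boldsymbol w_t)\|\le G$ for all $t$. Hence $\mathbb E\|\boldsymbol g_t\|^2\le G^2+\sigma^2$. Put

$$\rho=d^2(\cdot,\boldsymbol w^*),\qquad\zeta=\begin{cases}\sqrt{|\kappa_{\min}|}\,D\coth\big(\sqrt{|\kappa_{\min}|}\,D\big),&\kappa_{\min}<0,\\1,&\kappa_{\min}\ge0.\end{cases} \tag{7}$$

Then $\zeta\ge1$, and Hessian comparison gives $\nabla^2\rho\preceq2\zeta I$ on $\mathcal B$. By (3), every geodesic segment in $\mathcal B$ satisfies

$$\rho(\exp_{\boldsymbol x}\boldsymbol v)\le\rho(\boldsymbol x)-2\langle\boldsymbol v,\exp_{\boldsymbol x}^{-1}\boldsymbol w^*\rangle+\zeta\|\boldsymbol v\|^2. \tag{8}$$

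**The constant $\tau$.** WBRS set $\tau=\min\{1/(2\zeta),\alpha h_{\min}\}$, where $h_{\min}$ is a lower bound for $\nabla^2P$ on $\mathcal B$. Since $P$ vanishes on the diagonal through $\boldsymbol w^*$, the literal definition forces $\tau=0$ and makes (2) vacuous.

What their proof uses is their inequality (56):
$$P(\boldsymbol x)+\langle\nabla P(\boldsymbol x),\boldsymbol v\rangle+\tfrac{h_{\min}}2\|\boldsymbol v\|^2\le0,$$
where $\boldsymbol v$ points from $\boldsymbol x$ to the nearest consensus point. Completing the square gives the Polyak–Łojasiewicz inequality

$$\|\nabla P\|^2\ge2h_{\min}P\quad\text{on }\mathcal B. \tag{9}$$

Whenever $\tau$ appears below, $h_{\min}$ may be any number in $(0,2]$ satisfying this weaker condition. The upper limit is automatic unless $P\equiv0$ on $\mathcal B$, because Lemma 5.5 gives $\|\nabla P\|^2\le4P$. Our main bound, Theorem 5.8, does not need (9).

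### 5.2. Preliminary lemmas

The first lemma limits how much an adaptation step can raise the penalty.

**Lemma 5.5.** *Under Assumption 5.2, $\sqrt P$ is $1$-Lipschitz on $\mathcal M^K$.*

*Proof.* Appendix A.1. □

We use the Lyapunov function

$$V=\rho+\beta P,\qquad\beta=2\alpha(\zeta-1). \tag{10}$$

**Lemma 5.6.** *Under Assumptions 5.1 and 5.2, let $\alpha\in(0,h_{\max}^{-1}]$. Then $0\le V\le\zeta D^2$ on $\mathcal B$, and for every $t\ge1$,*

$$V(\boldsymbol\phi_{t+1})\le V(\boldsymbol\phi_t)+2\mu\langle\boldsymbol g_t,\exp_{\boldsymbol w_t}^{-1}\boldsymbol w^*\rangle+\zeta(1+\beta)\mu^2\|\boldsymbol g_t\|^2. \tag{11}$$

*Proof.* Appendix A.2. □

Inequality (11) has the form of the usual one-step estimate for a single agent running stochastic gradient descent. No disagreement term is left to bound.

### 5.3. Network agreement

The next result is Theorem 5.12 of WBRS, with constants $4,2$ in place of $\frac{11}2,3$. It is not used in Section 5.4.

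**Theorem 5.7.** *Under Assumptions 5.1–5.3 and (9), let $\alpha\in(0,h_{\max}^{-1}]$ and $\mu>0$. Then*

$$\mathbb EP(\boldsymbol\phi_t)\le\frac{\mu^2(4G^2+2\sigma^2)}{\alpha\tau}\qquad\text{for }t\ge\max\Big\{0,\frac{2\log\mu}{\log(1-\tau)}\Big\}+O(1), \tag{12}$$

*where the $O(1)$ term depends only on $D,G,\sigma,\alpha,\tau$.*

*Proof.* Appendix B.1. □

### 5.4. Non-asymptotic convergence

Fix integers $t>s\ge0$ and let $n=t-s$. The streaming average of WBRS starts from $\boldsymbol w'_{s+1}=\boldsymbol w_{s+1}$. For $s+2\le j\le t$, it is defined by

$$\boldsymbol w'_j=\exp_{\boldsymbol w'_{j-1}}\big(\theta_j\exp^{-1}_{\boldsymbol w'_{j-1}}\boldsymbol w_j\big),\qquad\theta_j=\frac1{j-s}\ \ (j<t),\qquad\theta_t=\frac{2\zeta}{2\zeta+n-1}.$$

WBRS take $s=s_o$. Here $s$ is arbitrary.

**Theorem 5.8.** *Under Assumptions 5.1–5.4, let $\alpha\in(0,h_{\max}^{-1}]$ and $\mu>0$. Then*

$$\mathbb E\{J(\boldsymbol w'_t)-J(\boldsymbol w^*)\}\le\frac{\zeta D^2/\mu+n\zeta\mu\left(2G^2+\frac{1+\beta}2(G^2+\sigma^2)\right)}{K(2\zeta+n-1)}. \tag{13}$$

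**Corollary 5.9.** *If (9) also holds, then*

$$\mathbb E\{J(\boldsymbol w'_t)-J(\boldsymbol w^*)\}\le\frac{\zeta D^2/\mu+n\,\frac{\zeta\alpha\mu}\tau\left(\frac{11}2G^2+\frac32\sigma^2\right)}{K(2\zeta+n-1)}. \tag{14}$$

*In particular, (2) holds with $\Lambda=1/(K\mu)$. It also holds with $\Lambda=L$ if $\mu\ge1/(KL)$ or $n\ge D^2/\big(K\mu^2(G^2+\sigma^2)\big)$.*

*Proof of both statements.* Appendix B.2. □

The bound (2) with $\Lambda=1/(K\mu)$ also follows under the other normalizations suggested by WBRS. If $G$ and $\sigma$ are per-agent bounds, their squares gain a factor $K$, which the denominator of (14) cancels. If $h_{\min}$ and $h_{\max}$ refer to $2P$, the condition on $\alpha$ becomes stricter and $\tau$ at most doubles, which the smaller constants absorb.

The original proof passes through a Jensen inequality for Fréchet means, perturbed descent lemmas for $P$ and $J$, and the agreement theorem. Lemmas 5.5 and 5.6 replace that whole chain.

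## 6. Examples

Both examples use $\mathcal M=\mathbb R$, $K=2$, $\mathcal B=[-1,1]^2$, $\alpha=\frac12$, $\mu<1$, exact gradients and $\boldsymbol w_0=(1,1)$. In both, $\zeta=L=1$, $\boldsymbol w^*=\boldsymbol 0$, and the iterates stay in $\mathcal B$.

**Example 6.1 (The transient term).** Let $c_{\ell k}=\frac12$ and $J_1(x)=J_2(x)=x^2/2$. Then (9) holds with $h_{\min}=h_{\max}=1$, and $\boldsymbol w_t=(1-\mu)^t(1,1)$. Suppose $s_o\le c/\mu$ for a constant $c$, and take $n=\lceil1/\mu\rceil$. Each coordinate of $\boldsymbol w'_t$ is at least $(1-\mu)^t$, so

$$\liminf_{\mu\to0}\,\{J(\boldsymbol w'_t)-J(\boldsymbol w^*)\}\ge\tfrac12e^{-2(c+1)}>0.$$

For $\Lambda=L$ and any fixed $\tau>0$, the right side of (2) is $O(\mu)$. The printed bound therefore fails for small $\mu$.

**Example 6.2 (Left-stochastic weights).** Let $c_{1k}=\frac34$, $c_{2k}=\frac14$, $J_1(x)=(x-1)^2/2$ and $J_2(x)=(x+1)^2/2$. Under (4), the quantities $m_t=(3\boldsymbol w_{1,t}+\boldsymbol w_{2,t})/4$ and $e_t=\boldsymbol w_{1,t}-\boldsymbol w_{2,t}$ satisfy

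$$m_{t+1}=(1-\mu)m_t+\tfrac\mu2,\qquad e_{t+1}=\tfrac12(1-\mu)e_t+\mu.$$

Both agents converge to $\frac12+O(\mu)$, so the gap tends to $\frac18+O(\mu)$. For any $\Lambda$ and fixed $\tau>0$, the right side of (2) tends to a quantity of order $\mu$.

These risks also contradict Lemma 5.9 of WBRS, which their agreement proof uses. Replacing $(1,-1)$ by its mean $(0,0)$ raises $J$ from $0$ to $\frac12$. Our proofs do not use that lemma.

## 7. Conclusions

Adding a multiple of the consensus penalty to the squared distance reduces the analysis of Riemannian diffusion adaptation to that of ordinary stochastic gradient descent. This proves the convergence theorem of WBRS, with its necessary corrections, for all admissible step sizes. Like the original, the result assumes exact exponential maps, confinement of the iterates and convexity of the penalty.

## A. Proofs of the lemmas

### A.1. Lemma 5.5

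Let $\delta_k=d(x_k,y_k)$, so that $d(y_k,y_\ell)\le d(x_k,x_\ell)+\delta_k+\delta_\ell$. Take the Euclidean norm over pairs $(k,\ell)$ with weights $c_{\ell k}$. Since the rows and columns of $C$ sum to one, Minkowski's inequality gives

$$2\sqrt{P(\boldsymbol y)}\le2\sqrt{P(\boldsymbol x)}+2\,d(\boldsymbol x,\boldsymbol y).\qquad\square$$

### A.2. Lemma 5.6

Both $P$ and $\nabla P$ vanish at $\boldsymbol w^*$, so (3) with $b=1/\alpha$ gives $2\alpha P\le\rho$ on $\mathcal B$. Hence $0\le V\le\zeta\rho\le\zeta D^2$.

Write $\boldsymbol\phi,\boldsymbol w,\boldsymbol g,\boldsymbol\phi^+$ for $\boldsymbol\phi_t,\boldsymbol w_t,\boldsymbol g_t,\boldsymbol\phi_{t+1}$. Then

$$\rho(\boldsymbol w)\le\rho(\boldsymbol\phi)-2\alpha P(\boldsymbol\phi)+\zeta\alpha^2\|\nabla P(\boldsymbol\phi)\|^2, \tag{15}$$

$$P(\boldsymbol w)\le P(\boldsymbol\phi)-\tfrac\alpha2\|\nabla P(\boldsymbol\phi)\|^2, \tag{16}$$

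$$\rho(\boldsymbol\phi^+)\le\rho(\boldsymbol w)+2\mu\langle\boldsymbol g,\exp_{\boldsymbol w}^{-1}\boldsymbol w^*\rangle+\zeta\mu^2\|\boldsymbol g\|^2, \tag{17}$$

$$(\zeta-1)P(\boldsymbol\phi^+)\le\zeta P(\boldsymbol w)+\zeta(\zeta-1)\mu^2\|\boldsymbol g\|^2. \tag{18}$$

These hold for the following reasons.

- Inequality (15) is (8) for the combination step, together with $\langle\nabla P(\boldsymbol\phi),\exp_{\boldsymbol\phi}^{-1}\boldsymbol w^*\rangle\le-P(\boldsymbol\phi)$ from convexity of $P$.
- Inequality (16) is (3) with $b=1/\alpha$.
- Inequality (17) is (8) for the adaptation step.
- For (18), put $p=\sqrt{P(\boldsymbol w)}$ and $q=\mu\|\boldsymbol g\|$. Lemma 5.5 gives $P(\boldsymbol\phi^+)\le(p+q)^2$, and
$$\zeta p^2+\zeta(\zeta-1)q^2-(\zeta-1)(p+q)^2=\big(p-(\zeta-1)q\big)^2\ge0.$$

Add (15)–(18) with weights $1,\ 2\alpha\zeta,\ 1,\ 2\alpha$. The terms in $\rho(\boldsymbol w)$, $P(\boldsymbol w)$ and $\|\nabla P(\boldsymbol\phi)\|^2$ cancel, leaving (11). □

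## B. Proofs of the theorems

### B.1. Theorem 5.7

Let $a_t=\mathbb EP(\boldsymbol\phi_t)$, $\boldsymbol u_t=\nabla P(\boldsymbol\phi_t)$ and $N=\sqrt{G^2+\sigma^2}$. Let $H(r)$ be the matrix of $\nabla^2P$ in a parallel orthonormal frame along $r\mapsto\exp_{\boldsymbol\phi_t}(-r\boldsymbol u_t)$. In this frame,

$$\nabla P(\boldsymbol w_t)=\Big(I-\int_0^\alpha H(r)\,dr\Big)\boldsymbol u_t.$$

The matrix in parentheses is symmetric with spectrum in $[0,1]$, so $\|\nabla P(\boldsymbol w_t)\|\le\|\boldsymbol u_t\|$.

Apply (3) to $P$ along the adaptation step, take expectations, and use (16):

$$a_{t+1}\le a_t+\mathbb E\Big\{\mu G\|\boldsymbol u_t\|-\frac\alpha2\|\boldsymbol u_t\|^2\Big\}+\frac{\mu^2N^2}{2\alpha}\le\Big(1-\frac\tau2\Big)a_t+\frac{\mu^2(3G^2+\sigma^2)}{2\alpha}.$$

The second inequality uses $\mu G\|\boldsymbol u_t\|\le\frac\alpha4\|\boldsymbol u_t\|^2+\mu^2G^2/\alpha$ and (9). Thus, for $t\ge t_1\ge1$,

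$$a_t\le\Big(1-\frac\tau2\Big)^{t-t_1}a_{t_1}+\frac{\mu^2(3G^2+\sigma^2)}{\alpha\tau}. \tag{19}$$

To obtain the stated burn-in, we use a square-root recursion, as Cai et al. (2026) do for the Fréchet variance. By (16) and (9), $P(\boldsymbol w_t)\le(1-\tau)P(\boldsymbol\phi_t)$. Lemma 5.5 and Minkowski's inequality then give $\sqrt{a_{t+1}}\le\sqrt{(1-\tau)a_t}+\mu N$. Lemma 5.5 also gives $a_1\le D^2$. Since $1-\sqrt{1-\tau}\ge\tau/2$,

$$\sqrt{a_t}\le(1-\tau)^{(t-1)/2}D+2\mu N/\tau.$$

For $t_1=1+\max\{0,\lceil2\log\mu/\log(1-\tau)\rceil\}$, this yields $a_{t_1}\le\mu^2(D+2N/\tau)^2$. Choose an integer $m\ge0$, independent of $\mu$, such that

$$(1-\tau/2)^m(D+2N/\tau)^2\le N^2/(\alpha\tau).$$

Then (19) gives (12) for all $t\ge t_1+m$. □

### B.2. Theorem 5.8 and Corollary 5.9

Let $\Delta_j=F(\boldsymbol w_j)-F(\boldsymbol w^*)$. By convexity,

$$\Delta_j\le-\langle\nabla F(\boldsymbol w_j),\exp_{\boldsymbol w_j}^{-1}\boldsymbol w^*\rangle\le GD. \tag{20}$$

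Take expectations in (11), use unbiasedness and the first inequality in (20), and sum over the steps $s+1,\dots,t$. Since $0\le V\le\zeta D^2$,

$$\sum_{j=s+1}^t\mathbb E\Delta_j\le\frac{\zeta D^2}{2\mu}+n\zeta\mu\,\frac{1+\beta}2(G^2+\sigma^2). \tag{21}$$

Convexity of $F$ along each averaging step gives

$$(2\zeta+n-1)\big(F(\boldsymbol w'_t)-F(\boldsymbol w^*)\big)\le\sum_{j=s+1}^t\Delta_j+(2\zeta-1)\Delta_t.$$

By (20) and $n\ge1$, the last term is at most $2\zeta GD\le\zeta D^2/(2\mu)+2n\zeta\mu G^2$. Take expectations, insert (21), and divide by $K(2\zeta+n-1)$. This proves (13).

For the corollary, $\tau\le1/(2\zeta)$ gives $\beta\le\alpha/\tau$, and $\tau\le2\alpha$ gives $1\le2\alpha/\tau$. Hence $\frac{1+\beta}2\le\frac{3\alpha}{2\tau}$ and $2\le\frac{4\alpha}\tau$, which turn (13) into (14).

If $\mu\ge1/(KL)$, then $\zeta D^2/(K\mu)\le\zeta LD^2$. If instead $n\ge D^2/\big(K\mu^2(G^2+\sigma^2)\big)$, then

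$$\frac{\zeta D^2}{K\mu}\le n\zeta\mu(G^2+\sigma^2)\le2n\,\frac{\zeta\alpha\mu}\tau(G^2+\sigma^2).$$

In either case, (14) implies (2) with $\Lambda=L$. □
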